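# Sharp worst-case rates of a filter trust region algorithm at regular solutions of nonlinear systems of equalities and inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu and Wang solve systems of equalities and inequalities by a filter trust region algorithm whose switching condition has an exponent $\psi\in(0,\frac12)$. For every $\psi>0$, we determine the worst-case number of iterations needed to reach accuracy $\epsilon$ near a regular solution. We treat the monotone form of the algorithm, with a reset of the radius, linearly feasible normal steps, local restoration, and bounded Hessian approximations that are uniformly positive definite on the tangent space. The number of iterations is doubly exponential in a power of $1/\epsilon$ for $\psi<\frac12$, exponential for $\psi=\frac12$, polynomial for $\frac12<\psi<1$, and logarithmic for $\psi\ge1$. All four rates are attained, for suitable Hessian approximations, on one fixed system in three variables. If $\psi<1$ and the averaging weights are bounded away from zero, the non-monotone algorithm can cycle on this system.

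**Keywords** Nonlinear systems; Trust region; Filter method; Switching condition; Worst-case complexity; Lower bound

**AMS 2010 subject classifications** 65K05, 90C30, 90C60

## 1. Introduction

We are concerned with finding $x\in\mathbb R^n$ such that

$$c_i(x)=0\quad(i\in\mathcal E),\qquad c_i(x)\le0\quad(i\in\mathcal I).\tag{1}$$

Let $C_{\mathcal E}$ be the vector of the equality functions. The two kinds of violation are measured by

$$\theta(x)=\|C_{\mathcal E}(x)\|_1,\qquad \Phi(x)=\frac12\sum_{i\in\mathcal I}\max\{c_i(x),0\}^2 .$$

Building on Dennis, El-Alem and Williamson [3], Gu and Wang [8] minimize $\Phi$ subject to $C_{\mathcal E}=0$ with the filter technique of Fletcher and Leyffer [6]. A step has to pass a ratio test on $\Phi$ only if its predicted reduction is at least $\kappa_\theta\theta^\psi$.

Two incompatible choices of $\psi$ occur in the literature. The global analysis of Fletcher, Gould, Leyffer, Toint and Wächter [5] requires $\psi>\frac12$. Gu and Wang take $\psi<\frac12$ for their local analysis. That analysis follows Wächter and Biegler [9], whose switching condition has the same restriction for full steps.

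These papers give a rate only when the Hessian approximations become accurate. Polynomial complexity bounds are known for merit function and funnel methods [1, 2], and exponential complexity is known for trust region methods with unbounded Hessian approximations [4]. We know of no earlier superpolynomial lower bound in $1/\epsilon$ for a filter method at a regular solution.

We show that the worst-case number of iterations is

$$T_\psi(\epsilon;K)=\begin{cases}\exp\exp\big(K\epsilon^{2-2/\psi}\big),&0<\psi<\frac12,\\ \exp\big(K\epsilon^{-2}\log(1/\epsilon)\big),&\psi=\frac12,\\ K\epsilon^{\,3-2/\psi-1/(2\psi-1)},&\frac12<\psi<1,\\ K\log(1/\epsilon),&\psi\ge1,\end{cases}\tag{2}$$

where the upper and lower bounds differ only in the constant $K$. This holds for the monotone algorithm of Section 2 under Assumptions R of Section 3. The range of $\psi$ chosen in [8] is thus exactly the doubly exponential range. In this range the second order correction of [8] does not remove the lower bound.

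Our example has a convex quadratic $\Phi$ and one quadratic equation, and all subproblems are solved exactly. The Hessian approximations are chosen adversarially and do not become accurate, so there is no conflict with results on superlinear convergence.

The slowdown comes from the filter. An entry with violation $d^2$ can restrict later steps to length about $d$. Such steps predict so little reduction that a point with violation about $d^{1/\psi}$ can enter the filter in turn. For $\psi<\frac12$, each repetition raises the permitted violation to a power greater than one.

Section 2 states the algorithm. Sections 3 and 4 prove the upper and the lower bounds. Section 5 shows that the non-monotone algorithm admits no bound at all.

*Notation.* The norm $\|\cdot\|$ is Euclidean, and a subscript $k$ denotes evaluation at $x_k$. The columns of $Z(x)$ form an orthonormal basis of the null space of $\nabla C_{\mathcal E}(x)^T$, and $\chi=\|Z^T\nabla\Phi\|$. We let $N(\epsilon)$ be the first $k$ with $\chi_k+\theta_k\le\epsilon$, which is the stopping test of [8]. The letters $c$ and $C$ denote positive constants that may change from line to line.

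## 2. The filter trust region algorithm

Let $q_k(s)=\nabla\Phi_k^Ts+\frac12s^TH_ks$ with $H_k$ symmetric. A trial step is $s_k=s_k^n+s_k^t$. The normal step satisfies

$$C_{\mathcal E}(x_k)+\nabla C_{\mathcal E}(x_k)^Ts_k^n=0,\qquad\|s_k^n\|\le K_1\theta_k .\tag{3}$$

For the radius $\Delta$, the tangential step satisfies $\nabla C_{\mathcal E}(x_k)^Ts_k^t=0$, $\|s_k^t\|\le\Delta$ and

$$q_k(s_k^n)-q_k(s_k)\ge K_2\tilde\chi_k\min\{\tilde\chi_k,\Delta\},\qquad\tilde\chi_k=\|Z_k^T\nabla q_k(s_k^n)\| .\tag{4}$$

Put $pred_k=-q_k(s_k)$ and $ared_k=\Phi_k-\Phi(x_k+s_k)$. The switching condition, the ratio test and the progress test are

$$pred_k\ge\kappa_\theta\theta_k^\psi,\tag{5}$$

$$ared_k\ge\eta\,pred_k,\tag{6}$$

$$\theta(x_k+s_k)\le(1-\gamma_\theta)\theta_k\quad\text{or}\quad\Phi(x_k+s_k)\le\Phi_k-\gamma_\Phi\theta_k .\tag{7}$$

The filter is a set of forbidden pairs $(\theta,\Phi)$. Initially $\mathcal F_0=\{\theta\ge10^4\}$, and to augment it means to put

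$$\mathcal F_{k+1}=\mathcal F_k\cup\{\theta\ge(1-\gamma_\theta)\theta_k,\ \Phi\ge\Phi_k-\gamma_\Phi\theta_k\}.\tag{8}$$

**Algorithm 1**

Given: $x_0$; $\gamma_\theta,\gamma_\Phi,\eta\in(0,1)$; $\kappa_\theta,\psi,\Delta^{\min}>0$; $0<\gamma_0\le\gamma_1<1$.

1. If $\chi_k+\theta_k=0$, stop. Choose $H_k$, $s_k^n$ and a radius $\Delta\ge\Delta^{\min}$.
2. If $\|s_k^n\|>\Delta$, go to Step 5. Otherwise compute $s_k^t$.
3. Accept $s_k$ if the pair of $x_k+s_k$ is outside $\mathcal F_k$ and either (5) and (6) hold, or (5) fails and (7) holds. Otherwise replace $\Delta$ by a number in $[\gamma_0\Delta,\gamma_1\Delta]$ and go to Step 2.
4. Set $x_{k+1}=x_k+s_k$. Augment the filter if (5) fails, and keep it otherwise. Increase $k$ and go to Step 1.
5. Restoration. Find $x_{k+1}$, with its pair outside $\mathcal F_k$, such that $\theta_{k+1}\le(1-\gamma_\theta)\theta_k$ and $\|x_{k+1}-x_k\|\le K_3\theta_k$. Augment the filter, increase $k$ and go to Step 1.

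This is the monotone case of Algorithm 1 in [8], with two changes.

First, we specify the normal step and the restoration phase more narrowly. This matters only for the upper bounds. Near a regular solution, projection onto $\{C_{\mathcal E}=0\}$ is an admissible restoration for suitable $K_3$.

Second, [8] calls restoration as soon as $\Delta<\Delta^{\min}$. This can happen when $\theta_k=0$, where there is nothing to restore (Remark 1). We therefore use $\Delta^{\min}$ as a floor for the first radius of each iteration, as in [7]. Remark 2 treats the lower bounds without this reset.

Let $\mathcal A$ be the set of iterations that augment the filter. If $\theta_k=0$, then $s_k^n=0$ and (5) holds. Hence $\theta_j>0$ for $j\in\mathcal A$, and no pair with $\theta=0$ is ever forbidden. For $j\in\mathcal A$ and $k>j$ we have

$$\theta_k\le(1-\gamma_\theta)\theta_j\quad\text{or}\quad\Phi_k\le\Phi_j-\gamma_\Phi\theta_j .\tag{9}$$

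## 3. Upper bounds

**Assumptions R**

(R1) The point $x_*$ solves (1), the functions $c_i$ have Lipschitz gradients near $x_*$, and $\nabla C_{\mathcal E}(x_*)$ has full column rank.

(R2) $\sqrt{\Phi}\le C(\chi+\theta)$ near $x_*$.

(R3) There is $M\ge1$ such that $\|H_k\|\le M$ and $Z_k^TH_kZ_k\succeq M^{-1}I$ for all $k$.

These assumptions hold throughout the section. Let $U$ be a ball around $x_*$ on which $\Phi+\theta\le1$. We shall shrink it finitely many times, independently of the run. In Lemmas 1–3, $x_k\in U$ is an iterate at which the algorithm does not stop. Put

$$\bar\psi=\min\{\psi,1\},\qquad\lambda=\frac1{2\bar\psi},\qquad S_m=1+\lambda+\dots+\lambda^m .$$

The *width* of the filter at $x_k$ is

$$\tau_k=\min\big(\{1\}\cup\{\theta_j:\ j\in\mathcal A,\ j<k,\ \Phi_j-\gamma_\Phi\theta_j<\Phi_k\}\big)>0 .$$

By (9), $\theta_k\le\tau_k$. A pair with $\Phi<\Phi_k$ and $\theta<(1-\gamma_\theta)\tau_k$ lies outside $\mathcal F_k$.

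**Lemma 1.** *Every trial step satisfies*

$$\|s_k\|^2\le C(\Phi_k+\theta_k^2),\qquad\theta(x_k+s_k)+|ared_k-pred_k|\le C\|s_k\|^2,\tag{10}$$

$$pred_k+C\theta_k(\sqrt{\Phi_k}+\theta_k)\ge\max\big\{K_2\tilde\chi_k\min\{\tilde\chi_k,\Delta\},\ c\|s_k\|^2\big\}.\tag{11}$$

*There is $M_1\ge1$ such that, with or without restoration,*

$$\Phi_{k+1}\le M_1(\Phi_k+\theta_k^2),\qquad\theta_{k+1}\le\max\{\theta_k,M_1(\Phi_k+\theta_k^2)\}.\tag{12}$$

*Proof.* Near $x_*$, both $\sqrt\Phi$ and $\nabla\Phi$ are Lipschitz, and $\|\nabla\Phi\|\le C\sqrt\Phi$. Hence

$$|q_k(s_k^n)|\le C\theta_k(\sqrt{\Phi_k}+\theta_k),\qquad|\tilde\chi_k-\chi_k|\le C\theta_k .$$

The left side of (4) is nonnegative and at most $\tilde\chi_k\|s_k^t\|-\|s_k^t\|^2/(2M)$, so $\|s_k^t\|\le2M\tilde\chi_k$. With (3) and Taylor's formula this gives (10). It also shows that the right side of (4) is at least $c\|s_k^t\|^2$, which gives (11). Finally, (12) follows from (10) and Step 5. $\square$

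**Lemma 2.** *There is $\mu\in(0,1)$ such that, if $\theta_k\le\mu\Phi_k$, iteration $k$ accepts a trial step with*

$$pred_k\ge c\sqrt{\Phi_k\min\{\Phi_k,\tau_k\}}.\tag{13}$$

*If this step violates (6), then $pred_k\ge c\Phi_k$.*

*Proof.* Let $r=\sqrt{\Phi_k}$ and $\omega=\sqrt{\min\{\Phi_k,\tau_k\}}$, so that $\theta_k\le\omega^2\le r^2$. For small $U$, (R2) gives $\tilde\chi_k\ge cr$. By (11) there is $M_2\ge K_1$ such that, for small $U$,

$$pred_k\ge cr\min\{r,\Delta\}\quad\text{whenever }\Delta\ge M_2\theta_k .\tag{14}$$

We claim that every radius in $[M_2\theta_k,\alpha_1\omega]$ is accepted, if the constant $\alpha_1>0$ is small. For such a radius $\|s_k\|\le2\Delta$. Thus (10) and (14) give (6), $ared_k\ge cr\Delta$, and

$$\theta(x_k+s_k)\le C\Delta^2<(1-\gamma_\theta)\tau_k .$$

The trial pair is therefore outside the filter. If the first alternative in (7) fails, then $\Delta\ge c\sqrt{\theta_k}$, and so $ared_k\ge c\theta_k/\sqrt\mu$. For small $\mu$ this gives the second alternative, proving the claim.

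For small $U$ we have $M_2\theta_k\le\gamma_0\alpha_1\omega$ and $\alpha_1\omega\le\Delta^{\min}$. Hence a step is accepted with $\Delta\ge\gamma_0\alpha_1\omega$, and (14) gives (13).

If this step violates (6), then $(1-\eta)pred_k\le C\Delta^2$ by (10). Now (14) yields first $\Delta\ge cr$ and then $pred_k\ge cr^2$. $\square$

Call an iteration *successful* if it accepts a trial step that satisfies $pred_k\ge0$ and (6), and *exceptional* otherwise. Exceptional iterations belong to $\mathcal A$, and successful ones may belong to it as well. As in [9], a penalty function serves as a tool of the analysis.

**Lemma 3.** *There is $\rho\in(0,1]$ such that $P_k=\Phi_k+\rho\theta_k$ has the following properties.*

(i) *$P_{k+1}\le CP_k$.*

(ii) *If $k$ is successful, then $P_k-P_{k+1}\ge c\sqrt{P_k\min\{P_k,\tau_k\}}$.*

(iii) *If $k$ is exceptional, then $P_k\le C\theta_k^{\bar\psi}$.*

*Proof.* Part (i) follows from (12) for any fixed $\rho$.

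Let $k$ be successful. For small $U$, (10) and (11) give $\theta_{k+1}\le M_3\,pred_k+\theta_k/2$ with a constant $M_3\ge1$. Taking $\rho=\eta/(2M_3)$, we obtain

$$P_k-P_{k+1}\ge\tfrac12(\eta\,pred_k+\rho\theta_k).$$

If $\theta_k>\mu\Phi_k$, the right side is at least $cP_k$. Otherwise $P_k\le2\Phi_k$ and (13) applies. This proves (ii).

Part (iii) is clear if $\theta_k>\mu\Phi_k$. Otherwise Lemma 2 shows that a step with $pred_k>0$ was accepted. This step violates (6), and hence also (5). Therefore $c\Phi_k\le pred_k<\kappa_\theta\theta_k^{\bar\psi}$. $\square$

Now fix a run with $x_k\in U$ for all $k\ge k_0$. In the rest of this section all indices are at least $k_0$, and constants may depend on the first $k_0$ iterations.

**Lemma 4.** (i) *If $j\in\mathcal A$ and $k>j$, then $P_k\le C\max\{P_j,\theta_j^{\bar\psi}\}$.*

(ii) *For fixed $L\ge1$ and all $h\in(0,1]$, there are $O(h^{1-2\lambda})$ exceptional iterations with $h/L\le P_k\le Lh$.*

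*Proof.* (i) Let $V=K\max\{P_j,\theta_j^{\bar\psi}\}$ with a large constant $K$. We show by induction that $\Phi_i\le V$ and $\theta_i\le2M_1V$ for $i\ge j$. This is clear for $i=j$.

We may assume that $4M_1^2\theta\le1$ on $U$. The induction hypothesis then gives $M_1\theta_i^2\le V/2$, and (12) gives $\theta_{i+1}\le2M_1V$. If $i$ is successful, then $\Phi_{i+1}\le\Phi_i\le V$.

Let $i$ be exceptional. By (9), $\theta_i\le\theta_j$ or $\Phi_i\le\Phi_j$. In the first case, Lemma 3 gives $\Phi_{i+1}\le C\theta_j^{\bar\psi}\le V$. In the second, (12) gives $\Phi_{i+1}\le M_1\Phi_j+V/2\le V$.

(ii) By Lemma 3(iii), these iterations have $ch^{2\lambda}\le\theta_k\le Lh/\rho$ and $0\le\Phi_k\le Lh$. Divide them into the strips $(1-\gamma_\theta)a<\theta\le a$, where $a=(1-\gamma_\theta)^iLh/\rho$ and $i\ge0$. By (9), successive members of one strip have values of $\Phi$ that decrease by at least $\gamma_\Phi(1-\gamma_\theta)a$. A strip thus has $O(h/a)$ members. Summing over $a\ge ch^{2\lambda}$ proves the claim. $\square$

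**Lemma 5.** *There is $\alpha_2\in(0,1)$ with the following property. Let $h\in(0,1]$, $\delta=\alpha_2h^{\lambda-1/2}$ and $h/2<P_k\le h$. Then $\sqrt{\tau_k/h}\ge\delta^{S_m}$ for some integer $0\le m\le Ch^{1-2\lambda}$.*

*Proof.* Let $\sigma=\alpha h^{2\lambda}\le\alpha h$. Here $\alpha\in(0,1)$ is a small constant, smaller in particular than the violation at every iteration before $k_0$ that augmented the filter.

Put $j_0=k$. As long as $\tau_{j_i}<\sigma$, let $j_{i+1}<j_i$ be an index that attains the minimum defining $\tau_{j_i}$. These indices are at least $k_0$, and the chain ends at some $j_m$ with $\tau_{j_m}\ge\sigma$. By construction and (9),

$$\theta_{j_i}\le(1-\gamma_\theta)\theta_{j_{i+1}},\qquad\Phi_{j_{i+1}}-\gamma_\Phi\theta_{j_{i+1}}<\Phi_{j_i}.\tag{15}$$

Hence $\sum_{i\ge1}\theta_{j_i}\le\sigma/\gamma_\theta$, and $P_{j_i}\le2h$ for small $\alpha$. For $i\ge1$, Lemma 4(i) gives $h/2\le C\max\{P_{j_i},\alpha^{\bar\psi}h\}$. For small $\alpha$ we conclude that

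$$h/L\le P_{j_i}\le2h\qquad(0\le i\le m),$$

with $L$ independent of $\alpha$. Decreasing $\alpha$ again, we find that every $j_i$ with $i\ge1$ satisfies the hypothesis of Lemma 2. By Lemma 3(iii) it is also successful.

We first bound $m$. Let $j=j_{i+1}$ and $j'=j_i$. For small $\alpha$, Lemma 3(ii) and $\tau_j\ge\theta_j$ give

$$P_j-P_{j+1}\ge c\sqrt{P_j\theta_j}\ge2\theta_j .$$

By (15), $P_{j+1}\le\Phi_j-\theta_j<P_{j'}$. So some $l$ with $j<l<j'$ satisfies $P_l<P_{j'}\le P_{l+1}$. This iteration is exceptional, and $ch\le P_l\le2h$ by Lemma 3(i). Different $i$ give different $l$, so Lemma 4(ii) yields $m\le Ch^{1-2\lambda}$.

Now put $y_i=\sqrt{\min\{1,\tau_{j_i}/h\}}$. Iteration $j=j_{i+1}$ belongs to $\mathcal A$, so its accepted step violates (5). Since $\theta_j=hy_i^2$, (13) gives

$$c\,h\,y_{i+1}\le pred_j<\kappa_\theta(hy_i^2)^{\bar\psi}.$$

For small $\alpha_2$ this implies $y_i\ge\delta y_{i+1}^\lambda$. Also $y_m\ge\sqrt{\sigma/h}\ge\delta$. Therefore $y_0\ge\delta^{S_m}$. $\square$

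One calculation is needed for both the upper and the lower bounds. Suppose that $\psi<1$, that $\delta$ is of exact order $\epsilon^{2\lambda-1}$, and that $m$ is of exact order $\delta^{-2}$. Then, for small $\epsilon$,

$$T_\psi(\epsilon;c)\le m\,\delta^{-S_m}\le T_\psi(\epsilon;C).\tag{16}$$

Indeed, $S_m$ is of exact order $\lambda^m$ if $\lambda>1$, and equals $m+1$ if $\lambda=1$. If $\frac12<\lambda<1$, then $S_m=(1-\lambda)^{-1}-O(\lambda^m)$, $\lambda^m\log\delta\to0$, and

$$(2\lambda-1)\Big(2+\frac1{1-\lambda}\Big)=\frac2\psi+\frac1{2\psi-1}-3 .$$

**Theorem 1.** *Under Assumptions R there is a neighbourhood $U$ of $x_*$ with the following property. For every run of Algorithm 1 whose iterates eventually stay in $U$, there is $C$ such that $N(\epsilon)\le T_\psi(\epsilon;C)$ for all small $\epsilon$.*

*Proof.* Fix $h\in(0,1]$. Let $\delta$ be as in Lemma 5, and let $m=\lceil Ch^{1-2\lambda}\rceil$ be the bound given there. Split the indices with $h/2<P_k\le h$ into maximal blocks of consecutive indices in which all but possibly the last are successful.

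By Lemmas 3(ii) and 5, each successful member reduces $P$ by at least $ch\delta^{S_m}$. A block therefore has $O(\delta^{-S_m})$ members.

A block that is followed by another one either ends with an exceptional iteration, or ends with a drop of $P$ to at most $h/2$. In the second case an exceptional iteration $l$ with $P_l\le h/2<P_{l+1}$ occurs before the next block. By Lemmas 3(i) and 4(ii) there are $O(m)$ blocks. Hence $O(m\delta^{-S_m})$ indices satisfy $h/2<P_k\le h$.

Since $\chi_k+\theta_k\le C\sqrt{P_k}$, it remains to sum over $h=1,\frac12,\frac14,\dots$ with $h\ge c\epsilon^2$. For $\psi\ge1$ each term is bounded. For $\frac12<\psi<1$ the terms grow geometrically, and (16) applies to the last. For $\psi\le\frac12$ we apply (16) to the largest term and absorb the number of terms in $C$. $\square$

## 4. Lower bounds

Write $x=(u,y,z)$ and $w=u+y$. All our examples use the system

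$$z-u^2=0,\qquad u\le0,\quad-u\le0,\quad w\le0,\quad-w\le0 .\tag{17}$$

Its only solution is $x_*=0$, and

$$\Phi=\tfrac12(u^2+w^2),\qquad\chi^2=\frac{(u+w)^2}{1+4u^2}+w^2 .$$

Thus (R1) and (R2) hold. Because the inequalities come in pairs, $\Phi$ is smooth, and the second order sufficient condition assumed in [8] holds as well.

We take $s_k^n=(0,0,u^2-z)$ and $H_k=\operatorname{diag}(B_k,0)$, where $B_k$ is a positive definite $2\times2$ matrix. Tangential steps have the form $(p_1,p_2,2up_1)$. With $p=(p_1,p_2)$ and $g=(u+w,w)$,

$$q_k(s_k)=g^Tp+\tfrac12p^TB_kp,\qquad C_{\mathcal E}(x_k+s_k)=-p_1^2 .\tag{18}$$

The tangential step will be the exact minimizer of the model in the trust region, so (4) holds under (R3).

Let $t>0$ be a small scale. The symbols $o(t)$ and $o(t^2)$ refer to $t\to0$ and are uniform in the iteration. We use two kinds of iterations.

A *jump* realizes a prescribed $p$ with $\|g\|,\|p\|\le Ct$ and $-g^Tp\ge ct^2$. It uses the BFGS update of the identity,

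$$B_k=I-\frac{pp^T}{\|p\|^2}+\frac{gg^T}{-g^Tp}.$$

This matrix has trace $1+\|g\|^2/(-g^Tp)$ and determinant $-g^Tp/\|p\|^2$. Hence (R3) holds uniformly in $t$. Since $B_kp=-g$ and the step is shorter than $\Delta^{\min}$, the first trial step has the prescribed $p$. If it leads to $(u^+,w^+)$, then

$$2\,pred_k=-g^Tp=u(u-u^+)+w(w-w^+).\tag{19}$$

A *short step* is an iteration with $B_k=32I$.

Let $\psi<1$, so that $\lambda=1/(2\psi)>\frac12$. Define $d_{-1}=t$ and

$$\kappa_\theta d_i^{2\psi}=300\,t\,d_{i-1}\quad(i\ge0),\qquad\delta=\frac{d_0}t,\qquad J=\lfloor\delta^{-2}\rfloor .\tag{20}$$

Then $\delta=(300/\kappa_\theta)^\lambda t^{2\lambda-1}\to0$ and $d_i=t\delta^{S_i}$. Since $\lambda>\frac12$, there is a fixed $i_0$ with $S_{i_0}>2$. Consequently

$$\sum_{i=0}^Jd_i\le t\big(i_0\delta+J\delta^{S_{i_0}}\big)=o(t).\tag{21}$$

We introduce the levels

$$a_i=60t^2-id_0^2\quad(0\le i\le3J),$$

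$$b_0=120t^2,\qquad b_{i+1}=b_i+80\,t\,d_{i-1}\quad(0\le i\le J),$$

and the quadrants $\mathcal G_i=\{\theta\ge d_i^2,\ \Phi\ge b_i\}$. Note that $a_i\ge57t^2$, $b_1=200t^2$ and $b_{J+1}=200t^2+o(t^2)$.

**Lemma 6.** *Let $t$ be small, $|u|\le2t$, $200t^2\le\Phi_k\le450t^2$ and $\theta_k\le d_0^2$. Then a short step does not call restoration, and each of its trial steps satisfies*

$$wp_1<0,\quad|p_1|\le t,\quad|p_2|\le\tfrac32|p_1|,\quad0<pred_k\le ared_k\le80\,t|p_1| .\tag{22}$$

*If moreover $\mathcal G_0,\dots,\mathcal G_i\subset\mathcal F_k$ and $\Phi_k\ge b_{i+1}$ for some $i\le J$, then the accepted step has $|p_1|<d_i$.*

*Proof.* Lemma 2 excludes restoration. We have $19t\le|w|\le30t$. So $g_1$ has the sign of $w$, $17t\le|g_1|\le32t$, and $|g_2|\le\frac{19}{17}|g_1|$. For a multiplier $\xi\ge0$,

$$p_1=-\frac{g_1}{32+\xi(1+4u^2)},\qquad p_2=-\frac{g_2}{32+\xi}.$$

This gives the first three assertions of (22). The Hessian of $\Phi$ in $(u,y)$ lies between $0$ and $32I$. Hence

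$$pred_k\le ared_k\le-g^Tp\le(32+45)\,t|p_1| .$$

Suppose that a trial step has $|p_1|\ge d_i$. Choose $l\in\{0,\dots,i\}$ with $d_l\le|p_1|\le d_{l-1}$. By (18) and (22), the trial point has $\theta\ge d_l^2$ and $\Phi\ge b_{l+1}-80td_{l-1}=b_l$. Its pair lies in $\mathcal G_l$, so it is rejected. $\square$

A *stage* of scale $t$ consists of the cycles $i=1,\dots,3J$. The first $J$ cycles narrow the filter, and the others pass through the narrow part. Cycle $i$ has three parts.

(a) Jump to $(\theta,\Phi)=(d_0^2,a_i)$, keeping the sign of $w$.

(b) Jump again, reversing the sign of $w$. For $i\le J$ the target pair is $(d_i^2,b_i)$ if this pair is outside the filter, and $(0,b_i)$ otherwise. For $i>J$ it is $(0,450t^2)$.

(c) For $i\le J$ take one short step. For $i=J+1,J+3,\dots$ take short steps until $|u|\ge t$. For $i=J+2,J+4,\dots$ take short steps until $u$ reaches or passes zero.

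In a jump with target $(\theta^+,\Phi^+)$ we choose $p_1=\pm\sqrt{\theta^+}$ with $up_1\le0$. The value $\Phi^+$ and the prescribed sign then determine $w^+$. Thus $|u^+-u|\le d_0$ and $|u^+|\le\max\{|u|,d_0\}$.

**Lemma 7.** *Let $t_0$ be small and $x_0=(0,120t_0,0)$. The stages of scales $t_0,t_0/4,t_0/16,\dots$ form a run of Algorithm 1 without restoration. The stage of scale $t$ is finite and has at least $J\delta^{-S_J}$ iterations. The points it generates satisfy*

$$|u|\le2t,\qquad57t^2\le\Phi\le450t^2,\qquad\theta\le d_0^2 .\tag{23}$$

*Proof.* We argue by induction along the run. We also show that each cycle ends with $\Phi\ge120t^2$, and that each stage ends with $|u|\le d_0$.

The stage of scale $t$ therefore starts with $|u|=o(t)$ and $\Phi\le7200t^2$. By (23), its starting point and all earlier iterates satisfy $\Phi-\theta>450t^2$. Their filter entries do not affect any trial point of the stage.

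*Part (a).* Here $15t\le|w|\le120t$ and $10t\le|w^+|\le11t$. By (19),

$$pred_k=\tfrac12|w|(|w|-|w^+|)+o(t^2),$$

$$ared_k=\tfrac12(|w|+|w^+|)(|w|-|w^+|)+o(t^2).$$

So the jump is admissible and (6) holds. Condition (7) holds too, since $ared_k\ge60t^2>\theta_k$.

Every point generated earlier in this stage has $\Phi_j\ge a_{i-1}$ and $\theta_j\le d_0^2$. Hence $\Phi_j-\gamma_\Phi\theta_j>a_i$, and the target is outside the filter. The jump is accepted.

*Part (b).* Here $10t\le|w|\le11t$ and $19t\le|w^+|\le30t$. The jump is admissible, and

$$pred_k=\tfrac12|w|(|w|+|w^+|)+o(t^2)<300t^2=\kappa_\theta\theta_k^\psi .$$

Thus (5) fails. The target is outside the filter by its choice. It satisfies (7) because $\theta^+\le d_1^2=o(d_0^2)$. The jump is accepted, and the augmented filter contains $\mathcal G_0$.

*Part (c) for $i\le J$.* We claim that the filter contains $\mathcal G_0,\dots,\mathcal G_i$ after cycle $i$. Before the short step it contains $\mathcal G_0,\dots,\mathcal G_{i-1}$, and $\Phi_k=b_i$. Lemma 6 and (20) give

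$$|p_1|<d_{i-1},\qquad pred_k<80\,t\,d_{i-1}<\kappa_\theta(d_i^2)^\psi .$$

If $\theta_k=d_i^2$, then (5) fails and the augmented filter contains $\mathcal G_i$. If $\theta_k=0$, then $(d_i^2,b_i)$ was already forbidden, and so was all of $\mathcal G_i$. This proves the claim.

The new point has $\theta<d_0^2$ and $\Phi\ge200t^2-o(t^2)$. By (21), $|u|=o(t)$ throughout the first $J$ cycles.

*Part (c) for $i>J$.* As long as $\Phi\ge b_{J+1}$ and $|u|\le2t$, Lemma 6 shows that each short step preserves the sign of $w$ and moves $u$ by less than $d_J$ in the direction $-\operatorname{sign}w$.

The sign of $w$ alternates from cycle to cycle. Hence $u$ moves alternately from $o(t)$ out to $|u|=t+o(t)$ and back to $|u|<d_J$. Each passage has length $t+o(t)$. By (22) it lowers $\Phi$ by at most $81t^2$, so Lemma 6 applies throughout.

Each passage is finite. Otherwise the iterates would stay in $U$ with $\chi\ge|w|\ge10t$, contrary to Theorem 1. Each of the $2J$ passages needs at least $t/(2d_J)$ steps, which gives at least $J\delta^{-S_J}$ iterations. $\square$

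**Theorem 2.** *For every choice of the parameters of Algorithm 1 and every admissible rule for the radius, there is a run on (17) with the following properties. Assumptions R hold, all subproblems are solved exactly, restoration is never called, $x_k\to0$, and*

$$N(\epsilon)\ge T_\psi(\epsilon;c)\quad\text{for all small }\epsilon .$$

*Proof.* For $\psi<1$ take the run of Lemma 7, which converges to $0$ by (23). Given a small $\epsilon$, choose the stage with $\epsilon\le t<4\epsilon$. Up to the end of that stage, $\chi\ge|w|\ge10t>\epsilon$. Hence $N(\epsilon)\ge J\delta^{-S_J}$, and (16) gives the result.

For $\psi\ge1$ start at $(0,t_0,0)$ and halve $w$ repeatedly by jumps with $p_1=0$. Then $\theta_k=0$ and $ared_k=\frac32pred_k$, so all jumps are accepted. This gives $N(\epsilon)\ge c\log(1/\epsilon)$. $\square$

Algorithm 2 of [8] tests the corrected point $\hat x=x_k+s_k+s_k^{soc}$ after each rejection. For a fixed $v\in(2,3)$, the correction minimizes $q_k(s_k+s_k^{soc})$ subject to

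$$c_i(x_k+s_k)+\nabla c_i(x_k)^Ts_k^{soc}=-\|s_k\|^v,\qquad i\in\mathcal E .$$

The point $\hat x$ is discarded if its pair lies in the filter.

**Corollary 1.** *If $\psi<2/v$, and in particular if $\psi\le\frac12$, Theorem 2 remains true when this correction is added to Algorithm 1.*

*Proof.* Jumps are accepted at the first trial, so only short steps can be corrected. By (18), the model does not involve the third component of the step, and this component can be used to meet the constraint. The first two components of $s_k+s_k^{soc}$ are therefore $\hat p=-g/32$. We have $|\hat p_1|\ge\max\{|p_1|,t/2\}$, and

$$\theta(\hat x)=\hat p_1^2-p_1^2+\|s_k\|^v\ge(t/4)^v .$$

The inequality follows from the last term if $|p_1|\ge t/4$, and from the first two otherwise.

Since $d_0^2=O(t^{2/\psi})$, we get $\theta(\hat x)\ge d_0^2$ for small $t$. The estimate (22), with $\xi=0$, gives $\Phi(\hat x)\ge\Phi_k-80t^2\ge b_0$. So the pair of $\hat x$ lies in $\mathcal G_0$, and the run is unchanged. $\square$

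**Remark 1.** At $(0,t,0)$, the jump to $(0,-t,0)$ satisfies (5) and has $ared_k=0$. If $2t<\Delta^{\min}$, it is rejected for every radius $\Delta\ge\Delta^{\min}$. The rule printed in [8] then calls restoration at a point with $\theta=0$.

**Remark 2.** For $\psi<1$, the lower bound on $N(\epsilon)$ does not depend on the reset of the radius, if all steps satisfying (4) are allowed. Suppose that each iteration starts with the last radius of the previous one, multiplied by $\gamma_2>1$ when (6) held.

After each cycle, insert steps with $B_k=32I$ and $p=(0,-\operatorname{sign}(w)\min\{\Delta,\nu t\})$ until the radius exceeds $200t$. They satisfy (4) with $K_2$ depending on $\nu$. They are accepted, because $\theta^+=0$ and $ared_k\ge pred_k>0$. Their total length is $O(\nu\log(1/\nu))\,t$, which is less than $t$ for a small fixed $\nu$. Hence each cycle still ends with $\Phi\ge120t^2$, and all jumps fit in the trust region if $t_0$ is small.

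By (18), every first radius is at least $\sqrt{\theta_k}\ge M_2\theta_k$. So the proof of Lemma 2 still excludes restoration. Now either all passages are finite and the count of Lemma 7 applies, or $N(\epsilon)=\infty$ for small $\epsilon$.

## 5. The non-monotone algorithm

The full algorithm of [8] uses the averages of Zhang and Hager [10]. Let $Q_0=1$, $D_0=\Phi_0$, $E_0=\theta_0$, and

$$Q_{k+1}=\eta_kQ_k+1,\quad D_{k+1}=\frac{\eta_kQ_kD_k+\Phi_{k+1}}{Q_{k+1}},\quad E_{k+1}=\frac{\eta_kQ_kE_k+\theta_{k+1}}{Q_{k+1}} .$$

The statement of the algorithm in [8] has the function values at $x_k$ in these numerators. We follow [10] and the analysis in [8, (22)].

The value $D_k$ replaces $\Phi_k$ in $ared_k$, (7) and (8). The value $(1-\gamma_\theta)E_k$ replaces $(1-\gamma_\theta)\theta_k$ in (7) and (8).

**Theorem 3.** *Let $\psi<1$ and $\eta_k\in[\eta_{\min},1]$ with $\eta_{\min}>0$. In every neighbourhood of the solution of (17), the non-monotone algorithm has a run of period four that satisfies (R3), solves all subproblems exactly, rejects no step, and has $\inf_k\chi_k>0$.*

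*Proof.* Let $t$ be small and define $d$ by $\kappa_\theta d^{2\psi}=t^2$, so that $d=o(t)$. Start at $(0,t,0)$ and jump periodically through

$$(u,w)=(0,t),\quad(d,\eta t),\quad(d,-t),\quad(0,-\eta t),$$

where $\eta$ is the constant in (6). By (19) these jumps are admissible. By (18), even iterates have $\theta=0$ and $\Phi=\frac12t^2+o(t^2)$. Odd iterates have $\theta=d^2$ and $\Phi=\frac12\eta^2t^2+o(t^2)$. The coordinate $z=u^2-\theta$ is periodic as well.

In $D_k$, the weight of iterate $i<k$ is $\eta_i$ times that of iterate $i+1$. The even iterates therefore have total weight at least $\frac12$ when $k$ is even, and at least $\eta_{\min}/2$ when $k$ is odd.

For even $k$, condition (5) holds and

$$pred_k=\tfrac12(1-\eta)t^2+o(t^2),\qquad D_k-\Phi_{k+1}\ge\tfrac14(1-\eta^2)t^2-o(t^2).$$

Since $(1+\eta)/2>\eta$, the ratio test is passed.

For odd $k$, we have $pred_k=\frac12\eta(1+\eta)t^2<\kappa_\theta\theta_k^\psi$. The progress test is passed because $\theta_{k+1}=0$. The filter is augmented, with $E_k>0$ and

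$$D_k-\gamma_\Phi\theta_k\ge\tfrac12\eta^2t^2+\tfrac14\eta_{\min}(1-\eta^2)t^2-o(t^2).$$

So the filter never contains the pair of an even iterate, which has $\theta=0$. Nor does it contain the pair of an odd iterate, whose value of $\Phi$ is too small. Every jump is accepted, and $\chi_k\ge\eta t$ for all $k$. $\square$

No step of this run is rejected, so the changes made in Section 2 play no role. With a constant radius it is a run of both algorithms of [8].

Theorem 1 of [8] asserts that, for bounded smooth data and bounded $H_k$, infinitely many augmentations force $\chi_k+\theta_k\to0$ along a subsequence. Cutting off the functions in (17) smoothly outside a ball makes the data bounded. Theorem 3 then shows that this assertion fails for every $\eta_{\min}>0$.
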